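# A short proof of the no free lunch theorem for security and utility in federated learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients in federated learning distort what they upload in order to hide their data, and the distortion costs accuracy. Zhang, Gu, Fan, Chen and Yang expressed this conflict as a *no free lunch theorem*, a lower bound on a weighted sum of privacy leakage and utility loss. Their proof combines the metric property of the Jensen–Shannon distance, a contraction estimate for the divergence between two posterior beliefs, and a decomposition of signed measures.

This article gives a proof that a) replaces these tools by one derivative bound for a function of one variable, together with the inequalities of Minkowski and Markov, and b) yields optimal numerical constants. The first inequality of the theorem follows for any number $K$ of clients, and the second for every $K\ge3$, both in stronger form. For $K\le2$ the second inequality is false in general as printed. We give counterexamples, and the same proof supplies a corrected statement.

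## 1 Introduction

In horizontal federated learning, $K$ clients send model information to a server, which aggregates it into a global model. A *semi-honest* adversary can use the uploads to revise its belief about the clients' data, so each client applies a protection mechanism before uploading. A small distortion barely changes what the adversary learns, while a large one damages the model.

Zhang et al. [1, Theorem 4.1] made this precise. For the privacy leakage $\epsilon_p$ and the utility loss $\epsilon_u$, their theorem asserts that

$$
C_1\le \epsilon_p+\frac{e^{2\xi}-1}{2}\cdot\frac1K\sum_{k=1}^K \mathrm{TV}(P_k^{\mathcal O}\|P_k^{\mathcal S}), \tag{1}
$$

and, at convergence and under an assumption on near-optimal parameters, that

$$
C_1\le \epsilon_p+C_2\,\epsilon_u . \tag{2}
$$

The symbols are defined in Sect. 3 and Sect. 4. Our contributions are as follows.

- First, we give a **short, self-contained proof** (Theorem 4.1, proved in Appendix A). The leakage is the $L^2$ norm of a Lipschitz function of the posterior-to-prior ratio. The utility loss is the mean of a nonnegative random variable. Each observation gives one half of the theorem.

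- Second, the proof gives **optimal numerical constants**. It replaces $1/2$ in Eq. (1) by $1/\sqrt8$, and $C_2$ in Eq. (2) by $(\sqrt8/K)\,C_2$. Neither number can be lowered for any $K\ge2$ (Proposition 4.2).

- Third, we determine **when Eq. (2) holds as printed**. It holds for all $K\ge3$. It can fail for one client and for two dependent clients (Proposition 4.2), and it holds for two independent clients (Proposition 4.3).

Sect. 2 reviews earlier work and Sect. 3 fixes the setting. Sect. 4 states the results, Sect. 5 compares the two proofs, and Sect. 6 concludes. Appendix A contains the whole proof of the theorem. Appendix B proves the two supplementary propositions.

## 2 Related Literature

### 2.1 Privacy-Utility Trade-Off

The framework is that of [1], and so is the plan of linking leakage to utility through total variation. Statement numbers in [1] refer to its arXiv version. The theorem was later extended by an efficiency term [2]. A version for a weighted Jensen–Shannon divergence appears in [3], again through a triangle inequality for a power of the divergence. An analogue for language model inference, with a different leakage measure, appears in [4]. We know of no earlier proof of Eq. (1) that avoids the metric property.

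### 2.2 Divergence Inequalities

- **Metric property.** Endres and Schindelin [5] and Österreicher and Vajda [6] proved that $\sqrt{\mathrm{JS}}$ is a metric. The proof in [5] establishes a scalar inequality in three variables and then applies Minkowski's inequality. We use Minkowski's inequality in the same way, but do not need that scalar inequality.

- **Contraction under local privacy.** Duchi, Jordan and Wainwright [7, Theorem 1] bounded the divergence between two outputs of a locally private channel by a multiple of the squared total variation between the inputs. Lemma A.1 of [1] is an estimate of this type, and [8] contains recent developments. We keep only the elementary first step of such arguments, a pointwise bound on the difference of two mixtures.

- **Lipschitz bounds.** Sason and Verdú [9, Theorem 27] bound an $f$-divergence using a Lipschitz constant of its generator on the range of the likelihood ratio. We use a Lipschitz constant of the *square root* of the generator. It comes from an instance of Glaeser's inequality $(\phi')^2\le 2\phi\sup|\phi''|$ [10], which we prove directly in the case needed.

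## 3 General Setup and Framework

### 3.1 Notations

Logarithms are natural. For distributions $P,Q$ and $M=(P+Q)/2$, write

$$
\mathrm{JS}(P\|Q)=\tfrac12\mathrm{KL}(P\|M)+\tfrac12\mathrm{KL}(Q\|M),\qquad \mathrm{TV}(P\|Q)=\sup_A|P(A)-Q(A)|.
$$

**Table 1. Notation.**

| Notation | Meaning |
|---|---|
| $P_k^{\mathcal O},\,P_k^{\mathcal S}$ | Laws of the unprotected and protected uploads $W_k^{\mathcal O},W_k^{\mathcal S}$ of client $k$ |
| $P_a^{\mathcal O},\,P_a^{\mathcal S}$ | Laws of the unprotected and protected aggregates $W_a^{\mathcal O},W_a^{\mathcal S}$ |
| $\mathcal W_k,\,\mathcal W_a$ | Union of the supports of the corresponding two laws |
| $t_k$ | $\mathrm{TV}(P_k^{\mathcal O}\Vert P_k^{\mathcal S})$ |
| $t_a$ | $\mathrm{TV}(P_a^{\mathcal O}\Vert P_a^{\mathcal S})$ |
| $F_k^{\mathcal B}$ | Prior belief about the private data $D_k$ |
| $F_k^{\mathcal O},\,F_k^{\mathcal A}$ | Beliefs after unprotected and protected uploads |

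### 3.2 Bayesian Privacy Leakage

The prior $F_k^{\mathcal B}$ has a positive density $f_{D_k}$ on the data space $\mathcal D_k$. On seeing $w\in\mathcal W_k$, the adversary adopts the conditional density $f_{D_k|W_k}(\cdot|w)$. The beliefs $F_k^{\mathcal O}$ and $F_k^{\mathcal A}$ have the respective densities

$$
\int f_{D_k|W_k}(d|w)\,\mathrm dP_k^{\mathcal O}(w)
\qquad\text{and}\qquad
\int f_{D_k|W_k}(d|w)\,\mathrm dP_k^{\mathcal S}(w).
$$

**Definition 3.1 (Bayesian privacy leakage [1]).**

$$
\epsilon_{p,k}=\sqrt{\mathrm{JS}(F_k^{\mathcal A}\|F_k^{\mathcal B})},\qquad \epsilon_p=\frac1K\sum_{k=1}^K\epsilon_{p,k}.
$$

The largest pointwise leakage is

$$
\xi=\max_k\ \sup_{w\in\mathcal W_k,\ d\in\mathcal D_k}\left|\log\frac{f_{D_k|W_k}(d|w)}{f_{D_k}(d)}\right| .
$$

We take $\xi$ finite, since the bounds are otherwise vacuous.

### 3.3 Utility Loss

Let $U_k(w)$ be the expected utility of the model $w$ for client $k$, and let $U_a=\frac1K\sum_kU_k$.

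**Definition 3.2 (Utility loss [1]).**

$$
\epsilon_u=\mathbb E_{P_a^{\mathcal O}}[U_a]-\mathbb E_{P_a^{\mathcal S}}[U_a].
$$

## 4 The Privacy-Utility Trade-Off

We first state the theorem and then examine its constants.

### 4.1 Theoretical Analysis of the Trade-Off

**Definition 4.1 (Optimality gap).** For $w\in\mathcal W_a$, let $g(w)=\max_{\mathcal W_a}U_a-U_a(w)\ge0$. The system is *at the convergence step* if $g=0$ almost surely under $P_a^{\mathcal O}$.

**Assumption 4.1.** The constant $\Delta>0$ satisfies $P_a^{\mathcal S}(g\le\Delta)\le t_a/2$.

**Remark:**

(1) These are the hypotheses of [1]. Convergence is given this meaning in its Appendix A.2, and $\{g\le\Delta\}$ describes its near-optimal parameters. There $\Delta$ is the largest admissible constant, whereas we allow any admissible one.

(2) Under both hypotheses, the set $\{g=0\}$ shows that $t_a\ge1-t_a/2$. Hence $t_a\ge2/3$, and the ratio $\gamma$ below is well defined.

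**Theorem 4.1 (No free lunch theorem, with sharp constants).** *As in [1, Theorem 4.1], let*

$$
C_1=\frac1K\sum_{k=1}^K\sqrt{\mathrm{JS}(F_k^{\mathcal O}\|F_k^{\mathcal B})},\qquad
C_2=\frac{\gamma}{4\Delta}(e^{2\xi}-1),\qquad
\gamma=\frac{\sum_{k=1}^Kt_k}{t_a}.
$$

*For every $K\ge1$,*

$$
C_1\le\epsilon_p+\frac{e^{2\xi}-1}{\sqrt8}\cdot\frac1K\sum_{k=1}^Kt_k. \tag{3}
$$

*At the convergence step and under Assumption 4.1,*

$$
C_1\le\epsilon_p+\frac{\sqrt8}{K}\,C_2\,\epsilon_u. \tag{4}
$$

*In particular, Eq. (1) holds for every $K$, and Eq. (2) holds for every $K\ge3$.*

The reason is that protection moves the posterior-to-prior ratio of client $k$ by at most $(e^\xi-e^{-\xi})\,t_k$ at each point, and the leakage responds at rate at most $e^\xi/\sqrt8$. The product of these two numbers is the term in Eq. (3). Markov's inequality then converts total variation into utility loss. The full proof is in Appendix A.

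### 4.2 Sharpness and the Case of Few Clients

The restriction $K\ge3$ cannot be removed from Eq. (2) by any proof.

**Proposition 4.2.** *Among systems at the convergence step that satisfy Assumption 4.1 with $\Delta$ maximal, the following hold.*

- *For each $K\ge2$, neither $1/\sqrt8$ in Eq. (3) nor $\sqrt8/K$ in Eq. (4) can be replaced by a smaller number.*
- *For $K=1$ and for $K=2$, some system violates Eq. (2).*
- *For each $K\ge1$, some system violates the variant of Eq. (2) in which $\gamma$ is replaced by $\gamma/K$.*

**Remark:** The theorem in [1] defines $\gamma$ with a sum over clients, as we do. Its proof (Appendix A.3 there) writes an average instead. The last item shows that the sum is the reading to adopt. With the sum, Lemmas A.2 and A.4 of [1] give the coefficient $(4/K)\,C_2$, and hence Eq. (2) for $K\ge4$.

The two clients in our counterexample share randomness, which the framework allows (secret sharing is one of the mechanisms treated in [1]). Without dependence, the printed inequality holds.

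**Proposition 4.3.** *Let $K=2$, at the convergence step and under Assumption 4.1. Suppose the two uploads are independent, both with and without protection, and are aggregated by the same map in both cases. Then Eq. (2) holds.*

## 5 Discussion

### 5.1 The comparison with the original proof

**Table 2. Ingredients of the two proofs.**

| Step | Proof in [1] | This article |
|---|---|---|
| Comparing the two leakages | Metric theorem for $\sqrt{\mathrm{JS}}$, cited from [5] | One derivative bound and Minkowski's inequality |
| Bounding $\mathrm{JS}(F_k^{\mathcal A}\Vert F_k^{\mathcal O})$ | AM–GM, a logarithm inequality from [7], lower bounds on mixture densities | Not needed |
| Difference of two mixtures | Hahn decomposition | Definition of TV, applied to level sets |
| Utility loss | Hahn decomposition, split again by near-optimality | Markov's inequality |
| Coefficient of $C_2\epsilon_u$ | $4/K$ | $\sqrt8/K$ |

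The second row of the original proof can be shortened, for example by using $\mathrm{KL}\le\chi^2$. That route still needs the metric theorem to pass from the distance between the two posteriors to their distances from the prior. We never form the divergence between the posteriors. Both leakages are measured against the same prior, so they are already norms in the same $L^2$ space.

### 5.2 The role of the Jensen–Shannon divergence

In [1], JS is preferred to KL because its square root obeys the triangle inequality. The trade-off does not depend on this. Appendix A uses only three facts about the generator $\phi$ of the divergence: $\phi(1)=0$, $\phi'(1)=0$, and $0<\phi''\le e^{2\xi}/4$ on $[e^{-\xi},\infty)$.

The KL generator $x\log x-x+1$ satisfies the same conditions with $e^{2\xi}$ in place of $e^{2\xi}/4$. Hence Eqs. (3) and (4) remain true with KL in place of JS in $C_1$ and $\epsilon_p$, once their last terms are doubled.

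## 6 Conclusion

The no free lunch theorem of [1] follows from a Lipschitz bound in one variable and two textbook inequalities. This argument gives the best numerical constants, corrects the statement for one or two clients, and applies to divergences whose square roots are not metrics. Our extremal examples have $\xi\to0$, and we make no claim that the factor $e^{2\xi}-1$ is optimal for large $\xi$.

# Appendix

## A Proof of the No Free Lunch Theorem

If $F$ has density $r>0$ with respect to $B$, the definition of JS reads

$$
\sqrt{\mathrm{JS}(F\|B)}=\big\|\sqrt{\phi(r)}\big\|_{L^2(B)},\qquad
\phi(x)=\frac x2\log\frac{2x}{1+x}+\frac12\log\frac{2}{1+x}. \tag{5}
$$

**Property 1.** *For every $\xi\ge0$, the function $\sqrt\phi$ is $(e^\xi/\sqrt8)$-Lipschitz on $[e^{-\xi},\infty)$.*

*Proof.* We have $\phi(1)=0$, and $\phi'(x)=\frac12\log\frac{2x}{1+x}$ has the sign of $x-1$. On the given interval, $2\phi''(x)=\frac1{x(1+x)}\le\frac{e^{2\xi}}2$. Therefore, on either side of $1$,

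$$
\phi'(x)^2=\int_1^x2\phi''\phi'\le\frac{e^{2\xi}}2\int_1^x\phi'=\frac{e^{2\xi}}2\,\phi(x).
$$

So $|(\sqrt\phi)'|=|\phi'|/(2\sqrt\phi)\le e^\xi/\sqrt8$ for $x\ne1$, and $\sqrt\phi$ is continuous at $1$. ∎

### A.1 The relationship between $t_k$ and $\epsilon_{p,k}$

**Lemma A.1.** *For every client $k$,*

$$
\sqrt{\mathrm{JS}(F_k^{\mathcal O}\|F_k^{\mathcal B})}\le\epsilon_{p,k}+\frac{e^{2\xi}-1}{\sqrt8}\,t_k .
$$

*Proof.* Let $r^{\mathcal O},r^{\mathcal A}$ be the densities of $F_k^{\mathcal O},F_k^{\mathcal A}$ with respect to $F_k^{\mathcal B}$. At a fixed $d$, they are the means under $P_k^{\mathcal O}$ and $P_k^{\mathcal S}$ of the same function

$$
h(w)=f_{D_k|W_k}(d|w)/f_{D_k}(d)\in[e^{-\xi},e^\xi].
$$

Hence both lie in this interval, and

$$
|r^{\mathcal O}(d)-r^{\mathcal A}(d)|
=\left|\int_{e^{-\xi}}^{e^\xi}\big[P_k^{\mathcal O}(h>y)-P_k^{\mathcal S}(h>y)\big]\,\mathrm dy\right|
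\le(e^\xi-e^{-\xi})\,t_k .
$$

Property 1 now gives, at every $d$,

$$
\sqrt{\phi(r^{\mathcal O})}\le\sqrt{\phi(r^{\mathcal A})}+\frac{e^{2\xi}-1}{\sqrt8}\,t_k .
$$

Take $L^2(F_k^{\mathcal B})$ norms, and apply Minkowski's inequality and Eq. (5). ∎

### A.2 The relationship between $t_a$ and $\epsilon_u$

**Lemma A.2.** *At the convergence step and under Assumption 4.1,*

$$
\epsilon_u\ge\Delta\,(1-t_a/2)\ge\Delta\,t_a/2 .
$$

*Proof.* Convergence gives $\epsilon_u=\mathbb E_{P_a^{\mathcal S}}[g]$. By Markov's inequality this is at least $\Delta\,P_a^{\mathcal S}(g>\Delta)\ge\Delta(1-t_a/2)$. Finally, $t_a\le1$. ∎

### A.3 Proof of Theorem 4.1

Averaging Lemma A.1 over $k$ gives Eq. (3). By Lemma A.2,

$$
(e^{2\xi}-1)\sum_kt_k=(e^{2\xi}-1)\,\gamma\,t_a\le(e^{2\xi}-1)\,\frac{2\gamma}{\Delta}\,\epsilon_u=8\,C_2\,\epsilon_u .
$$

Substituting this into Eq. (3) gives Eq. (4). The last assertion follows from $2<\sqrt8<3$. ∎

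## B Proofs for Sharpness and the Case of Few Clients

### B.1 Proof of Proposition 4.2

Fix $\theta\in(0,1)$.

**Models.** Models are real numbers, the server averages them, and $W_k^{\mathcal O}=0$ for all $k$. Let $Z$ be uniform on $\{z:1\le|z|\le1+\theta\}$. If $K\ge2$, let $I$ be $\{1\}$ or $\{2,\dots,K\}$ according to an independent fair coin. If $K=1$, let $I=\{1\}$.

Put $W_k^{\mathcal S}=KZ/|I|$ for $k\in I$, and $W_k^{\mathcal S}=0$ otherwise. Then $W_a^{\mathcal O}=0$ and $W_a^{\mathcal S}=Z$, so $t_a=1$. For $K\ge2$ we have $t_k=1/2$ and $\gamma=K/2$. For $K=1$ we have $t_1=\gamma=1$.

**Utility.** Let $U_k(w)=-\max\{w,0\}$, so that $g(w)=\max\{w,0\}$ and the system is at the convergence step. The probability $P_a^{\mathcal S}(g\le c)$ equals $1/2$ for $0\le c\le1$ and exceeds $1/2$ for $c>1$. Thus $\Delta=1$ is the largest admissible constant, and $\epsilon_u=(2+\theta)/4$.

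**Beliefs.** Let the prior be uniform on $\mathcal D_k=\{-1,1\}$. Set $f_{D_k|W_k}(d|0)=(1+\theta d)/2$ and, for $w\ne0$,

$$
f_{D_k|W_k}(d|w)=\begin{cases}(1-\theta d)/2,&K\ge2,\\ 1/2,&K=1.\end{cases}
$$

In both cases $e^\xi=1/(1-\theta)$ and $F_k^{\mathcal A}=F_k^{\mathcal B}$, so $\epsilon_p=0$. The equality $F_k^{\mathcal A}=F_k^{\mathcal B}$ also shows that these conditional densities are Bayes posteriors for a joint law with marginals $F_k^{\mathcal B}$ and $P_k^{\mathcal S}$.

**Comparison.** The function $\phi''(x)=1/(2x(1+x))$ is convex and $\phi''(1)=1/4$. By Taylor's formula,

$$
C_1^2=\frac{\phi(1+\theta)+\phi(1-\theta)}2
=\int_0^\theta(\theta-u)\,\frac{\phi''(1+u)+\phi''(1-u)}2\,\mathrm du\ \ge\ \frac{\theta^2}8 .
$$

On the other side,

$$
C_2\epsilon_u=\gamma\,b(\theta),\qquad
b(\theta)=\frac{(2+\theta)\big((1-\theta)^{-2}-1\big)}{16}=\frac\theta4+O(\theta^2).
$$

For $K\ge2$, the right sides of Eqs. (3) and (4) are therefore both $\theta/\sqrt8+O(\theta^2)$, while $C_1\ge\theta/\sqrt8$. Letting $\theta\to0$ proves the first item.

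For $\theta=1/10$ we have $C_1>0.035$ and $b(\theta)=399/12960<0.031$. The second item follows because $\gamma=1$ when $K\le2$. The third follows because $\gamma/K\le1$ for every $K$. ∎

### B.2 Proof of Proposition 4.3

Label the clients so that $t_1\le t_2$. Write $E=e^{2\xi}-1$ and $m=\min\{t_1,1/2\}$.

**Bounding $C_1-\epsilon_p$.** Apply Property 1 with parameter $\xi$ on $[e^{-\xi},1]$, and with parameter $0$ on $[1,e^\xi]$. On both intervals it gives $\sqrt\phi\le(e^\xi-1)/\sqrt8\le E/(2\sqrt8)$. By Eq. (5), each $\sqrt{\mathrm{JS}(F_k^{\mathcal O}\|F_k^{\mathcal B})}$ is at most $E/(2\sqrt8)$. So Lemma A.1 holds with $\min\{t_k,1/2\}$ in place of $t_k$. Since $m\le1/2$,

$$
C_1-\epsilon_p\le\frac{E}{2\sqrt8}\Big(m+\frac12\Big)\le\frac E8\,(1+m).
$$

**Bounding $C_2\epsilon_u$.** Couple each pair $(W_k^{\mathcal O},W_k^{\mathcal S})$ maximally, independently for the two clients. The aggregates then agree with probability at least $(1-t_1)(1-t_2)$, so $t_a\le t_1+t_2-t_1t_2$. Together with $t_a\le1$, this gives

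$$
\gamma\ge1+t_1t_2,\qquad 2-t_a\ge1+(1-t_1)(1-t_2).
$$

By the first inequality of Lemma A.2,

$$
C_2\epsilon_u\ge\frac E8\,\gamma\,(2-t_a)\ge\frac E8\,(1+q),\qquad q=t_1t_2+(1-t_1)(1-t_2).
$$

It remains to check that $q\ge m$. If $t_1\le1/2$, then $q$ is a convex combination of $t_1$ and $1-t_1$, so $q\ge t_1=m$. Otherwise $q=\frac12+2(t_1-\frac12)(t_2-\frac12)\ge\frac12=m$. Hence $C_1-\epsilon_p\le C_2\epsilon_u$. ∎
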